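# Tight Bounds on the Battery Resolution of Activity Sensing Policies in Mobile Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold policy for activity sensing compares the exact battery level with a cut-off that may differ for every user activity. This paper determines how far the number of cut-offs can be reduced. We consider a device with Markov user activities, Bernoulli charging, a battery of $B$ units and a cellular data limit. Its policy is stationary and randomized, and it sees the battery only through a gauge with $m$ readings. Firstly, we prove that the worst-case fraction of the optimal detection accuracy lost with an evenly spaced gauge is $\Theta\big(\frac{\log m}{m\log\log m}\big)$. Secondly, we give one gauge, finer near the empty and full states, that loses only $O(1/m)$ for every user. Thirdly, we construct a user for whom every gauge loses $\Omega(1/m)$. The upper bounds hold for all $B\ge m$ and do not depend on the number of activities, their mixing time or the data limit. The lower bounds hold for large $m$ and all $B\ge m^6$, and use $O(mB)$ activities.

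**Index Terms:** Activity tracking, battery gauge, constrained Markov decision processes, lower bounds, threshold policies.

## I. Introduction

A mobile device that tracks its user must decide when sensing is worth the energy and the cellular data. Abu Alsheikh *et al.* [1] formulated this decision as a constrained Markov decision process (CMDP). They proposed describing its solution by cut-off battery levels, one for each activity and charging state, which makes the policy easier to store, execute and learn.

This description still requires an exact battery reading, in units of one sensing operation. Real devices report a coarse reading, such as a percentage. It is therefore natural to ask how much further the description can be simplified, so that all activities share a few cut-offs.

For independent inputs, ignoring the battery level costs nothing in the limit of a large battery [2]. Human activity, however, can be correlated over a whole charging cycle. We show that the loss then need not vanish as the battery grows, and we determine its order. The results concern stationary policies in the model of Section III, and are as follows.

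- In Section IV, we construct two users, for large $m$ and any $B\ge m^6$. For the first, every gauge with $m$ readings loses an $\Omega(1/m)$ fraction of the optimal accuracy, even if it is designed for that user. For the second, the evenly spaced gauge loses $\Omega(\log m/(m\log\log m))$.
- In Section V-A, a fixed-point argument turns an optimal CMDP solution into a randomized threshold policy on a coarse gauge. Every activation frequency is multiplied by the same factor, so the data limit is preserved.
- In Section V-B, we use this argument to match both lower bounds. Even spacing is thus suboptimal by a factor of order exactly $\log m/\log\log m$.

Section II discusses earlier work, Section III gives the model, and Section VI concludes. The proofs are in the Appendix.

## II. Related Work

We review policies with limited battery knowledge, and then simple policies for pricing and allocation.

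### A. Limited Knowledge of the Battery

Michelusi *et al.* [3], [4] studied energy harvesting devices that know only an interval containing the battery level. This is the closest earlier work, and our gauge is their observation model. Biason and Zorzi [5] added storage losses. The survey [6] reports that, under correlated harvesting, knowing the harvesting state matters more than knowing the battery level. For fixed input statistics and a growing battery, asymptotically optimal policies are known that use no cut-off [2] or a single cut-off [7].

### B. Simple Policies for Pricing and Allocation

For reusable resources with Poisson demand, exponential usage times and regular valuations, a static price earns at least $78.9\%$ of the optimum [8]. Two stock-dependent prices improve the asymptotic loss [9]. In finite-horizon allocation, Alaei [10] meets a prescribed service probability by serving exactly when the remaining stock lies in an upper quantile of its distribution. We borrow this idea in Section V-A.

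The asymptotic results above fix the input process, and the pricing results assume Poisson demand. Our upper bounds hold uniformly over all Markov users. To our knowledge, no tight worst-case bound in terms of the number of gauge readings was known in this setting. Our proofs do not use the monotonicity theorem of [1].

## III. Problem Formulation

### A. System Model

We follow [1]. The activity $u^n$ is an irreducible Markov chain on a finite set. The charges $e^n\in\{0,1\}$ are independent Bernoulli variables with mean $q\in(0,1)$, independent of the activities. We write $z=(u,e)$.

In slot $n$, the device observes $z^n$ and either sleeps ($\delta^n=0$) or is active ($\delta^n=1$). A device with an empty battery sleeps. The battery level obeys
$$b^{n+1}=\min\{b^n-\chi^n\delta^n+e^n,\;B\},$$
where $\chi^n$ is a fresh Bernoulli variable with mean $g(u^n)\in(0,1]$.

The detection error is $1$ in a sleeping slot and $c(u)\in[0,1]$ in an active slot. An active slot uses $d(u)\ge0$ units of data. We assume that $c$, $d$ and $g$ do not depend on the level of a nonempty battery, as in the experiments of [1]. These parameters, together with a data limit $D>0$ and an initial state, form an *instance*.

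### B. Optimal Activity Tracking Policy

The *accuracy* of a policy is one minus its average detection error:
$$\mathcal R(\pi)=\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E\big[(1-c(u^n))\,\delta^n\big].$$
A policy is *feasible* if the limit superior of its expected average data usage is at most $D$. Let $\mathcal R^*$ be the supremum of $\mathcal R$ over all feasible policies, including history-dependent ones. We assume $\mathcal R^*>0$.

Call a law of $(z,b,\delta)$ *invariant* if one transition reproduces its $(z,b)$-marginal. Every limit point of the expected state-action frequencies of a policy is invariant. By compactness, some invariant law has data usage at most $D$ and accuracy at least $\mathcal R^*$. This is the usual linear program for CMDPs [11].

### C. Gauge Policies

**Definition 1.** An *$m$-gauge* $\mathcal G$ is a partition of $\{1,\dots,B\}$ into at most $m$ intervals, called cells. A *$\mathcal G$-policy* is a stationary policy whose activation probability at $(z,b)$, for $b\ge1$, depends only on $z$ and the cell of $b$. The *loss* of $\mathcal G$ on an instance is
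$$1-\frac{\sup\{\mathcal R(\pi):\pi\text{ is a feasible }\mathcal G\text{-policy}\}}{\mathcal R^*}.$$

A $\mathcal G$-policy may be designed with full knowledge of the instance. A threshold policy with at most $m-1$ distinct cut-offs is a $\mathcal G$-policy for some $m$-gauge.

A *threshold rule* with interval $I$ and probability $\theta$ sleeps below $I$, is active above $I$, and is active with probability $\theta$ in $I$. A *$\mathcal G$-threshold policy* applies, at each $z$, a threshold rule whose interval is a cell of $\mathcal G$.

We study two gauges in particular.

- The *uniform gauge* has the cells $((j-1)\Delta,j\Delta]$, where $\Delta=\lceil B/m\rceil$.
- The *cubic gauge* has the cells $\big(BG(\frac{j-1}m),BG(\frac jm)\big]$, where $G(t)=4t^3$ for $t\le\frac12$ and $G(t)=1-4(1-t)^3$ for $t\ge\frac12$.

Here $1\le j\le m$, and each interval is intersected with $\{1,\dots,B\}$.

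## IV. Limits of Coarse Gauges: Lower Bounds

Both constructions have $q=1/2$, $g\equiv1$, $d\equiv1$ and $D=1$. The data limit never binds, so an initial randomization among $\mathcal G$-policies does not help.

The user repeats independent cycles. Each slot has a *value* $v\ge0$, and its detection error when active is $1-v/v_{\max}$. Slots of value $0$ are *idle*. Every cycle opens with a *rest* of $2B$ idle slots, followed by a *work phase* of $2B$ slots of value $1$. We use two further blocks:

- A *pause of size $S$* consists of $2S$ idle slots. It is omitted with a given probability.
- A *hold of size $S$ and value $v$* consists of $2S$ slots with values $0,v,0,v,\dots$.

The activity specifies the current phase and the position within it. It does not record whether earlier pauses were omitted. The device can learn this only from its battery.

### A. Arbitrary Gauges

Let $w=\lfloor B/(20m)\rfloor$. After the work phase, an index $i$ is drawn uniformly from $\{1,\dots,2m\}$, and the activity records it until the cycle ends. With $x_i=5iw$, the cycle continues with:

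1. $2x_i$ idle slots;
2. a pause of size $w$, omitted with probability $1/2$;
3. a hold of size $w$ and value $1/2$;
4. a *finale* of $2(x_i+w)$ slots of value $1$.

This user has $O(mB)$ activities.

**Theorem 2.** *For all sufficiently large $m$ and all $B\ge m^6$, every $m$-gauge has loss at least $1/(700m)$ on this instance.*

*Proof:* See the Appendix.

### B. The Uniform Gauge

Let $L$ be the largest integer with $L^{4L+4}\le m$, so that $L=\Theta(\log m/\log\log m)$. Put
$$S=L\Delta+\lfloor\Delta/2\rfloor,\qquad \eta_k=L^{-4k},\qquad v_k=L^{4k-2}.$$
The work phase is followed by $L$ stages. Stage $k$ is a pause of size $S$, omitted with probability $\eta_k$, and then a hold of size $S$ and value $v_k$. The cycle ends with a finale of $2LS$ slots of value $v_{L+1}$. This user has $O(B)$ activities.

A device that missed a pause should sleep through the next hold to recover. On its way up, however, it enters a cell that is reached far more often because of the previous stage, and the policy cannot afford to sleep there. Each stage thus adds half a cell to a rare energy deficit, and the finale makes that deficit expensive.

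**Theorem 3.** *For all sufficiently large $m$ and all $B\ge m^6$, the uniform $m$-gauge has loss at least $L/(100m)$ on this instance.*

*Proof:* See the Appendix.

## V. Matching Threshold Policies: A Fixed-Point Approach

This section compares the battery level $X$ of the optimal solution with the level $Y$ of a gauge policy. We look for a relation between their laws that survives sensing, charging and mixing.

### A. From One Slot to a Stationary Policy

For a set $\mathcal K$ of pairs of laws on $\{0,\dots,B\}$, write $Y\succeq X$ if the laws of $Y$ and $X$ form a pair in $\mathcal K$. Write $Y^\uparrow=\min\{Y+1,B\}$.

**Definition 4.** Let $0<\rho\le1$. The set $\mathcal K$ is *$\rho$-admissible* for $\mathcal G$ if it is closed and convex, every $X$ has some $Y\succeq X$, and $Y\succeq X$ implies the following.

- **(A1)** $\mathbb P(Y\ge1)\ge\rho$.
- **(A2)** Let $A\in\{0,1\}$ be jointly distributed with $X$, with $A\le X$. Let $A'$ be the action of a threshold rule on a cell of $\mathcal G$, applied to $Y$, with $\mathbb EA'=\rho\,\mathbb EA$. Then $Y-A'\succeq X-A$.
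- **(A3)** $Y^\uparrow\succeq X^\uparrow$.

Condition (A1) ensures that the rule in (A2) exists.

**Lemma 5.** *Suppose that a $\rho$-admissible set exists for $\mathcal G$. For every instance and every invariant law, there is a $\mathcal G$-threshold policy whose long-run frequency of activations at each $z$ is exactly $\rho$ times that of the invariant law, from every initial state. In particular, $\mathcal G$ has loss at most $1-\rho$.*

*Proof:* See the Appendix.

For example, the relation $3\mathbb EY\ge B+\mathbb EX$ is $\frac13$-admissible for every gauge. Conditions (A1) and (A2) are immediate, and (A3) follows from $\mathbb EY^\uparrow\ge1+(1-1/B)\mathbb EY$. Hence even a single cell retains a third of the optimal accuracy.

### B. Optimal Rates

**Theorem 6.** *There is an absolute constant $C$ such that, for all $1\le m\le B$, the cubic $m$-gauge has loss at most $C/m$ on every instance.*

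*Proof:* See the Appendix.

**Theorem 7.** *Let $1\le m\le B$, and let $L\ge2$ be an integer with $L^L\ge m$. The uniform $m$-gauge has loss at most $(16L+8)/m$ on every instance.*

*Proof:* See the Appendix.

Both bounds are attained by $\mathcal G$-threshold policies. Together with Theorems 2 and 3, they determine the resolution needed to retain a fraction $1-\epsilon$ of the optimal accuracy on all instances. As $\epsilon\to0$, the required number of cells is
$$\Theta\Big(\frac1\epsilon\Big)\ \text{ for the best gauge},\qquad \Theta\Big(\frac{\log(1/\epsilon)}{\epsilon\log\log(1/\epsilon)}\Big)\ \text{ for the uniform gauge}.$$

## VI. Conclusions and Future Work

We have determined, up to constant factors, the worst-case cost of a coarse battery gauge for stationary activity sensing policies. One gauge serves all users at the optimal order $1/m$, while even spacing costs an extra factor of order $\log m/\log\log m$.

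The constants are not optimized, and the one in Theorem 6 is large, so the comparison between the two gauges is asymptotic. The matching policies come from a fixed-point theorem, and we give no efficient algorithm for finding them. It also remains open whether deterministic thresholds attain the same rates.

## Appendix

### A. Facts Common to Theorems 2 and 3

Asymptotic notation refers to $m\to\infty$, uniformly in $B\ge m^6$. A *miss* is a sleeping slot of positive value. Let $M$ be the total value missed in a cycle, and let $V$ be the expected total value of a cycle.

Suppose that, for every battery level at the start of a cycle, some fixed policy has $\mathbb EM\le M_{\rm ref}$ and every $\mathcal G$-policy has $\mathbb EM\ge M_{\mathcal G}\ge M_{\rm ref}$. Cycle lengths are bounded and do not depend on the policy. Hence
$$\text{loss}\ \ge\ 1-\frac{V-M_{\mathcal G}}{V-M_{\rm ref}}\ \ge\ \frac{M_{\mathcal G}-M_{\rm ref}}V.\tag{1}$$

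Put $\zeta=B^{2/3}\le B/m^2$. Call a cycle *regular* if, for every $n$, each run of $n$ consecutive slots contains between $n/2-\zeta$ and $n/2+\zeta$ charges. A cycle has at most $7B$ slots. By Hoeffding's inequality, it is irregular with probability at most $2(7B)^2e^{-2B^{1/3}/7}\le B^{-3}$.

The *nominal change* of a run of $n$ slots is $n/2$ minus its number of slots of positive value. It equals $-B$ for the work phase, $S$ for a pause of size $S$, and $0$ for a hold. For any part of a hold, it lies in $[-\frac12,\frac12]$. Overflows and activations in idle slots only lower the battery level. So, on any run of a regular cycle and under any policy,
$$\text{rise of the level}\ \le\ \text{nominal change}+\text{number of misses}+\zeta.\tag{2}$$

The *reference policy* sleeps in idle slots, and it sleeps throughout a hold whose pause was omitted. It plans to be active in all other slots. We claim that, in a regular cycle, an empty battery forces at most $2\zeta+1$ further misses.

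After the rest, the level is at least $B-\zeta$. Define the *planned level* by starting from $B$ at that time, adding $\frac12$ per slot and subtracting the planned activations. In both constructions, the planned level is nonnegative, and it is at most $3B/4$ after the work phase. Let $F$ be the number of forced misses so far. Until an overflow occurs, the true level is within $2\zeta$ of the planned level plus $F$. A forced miss therefore requires $F\le2\zeta$. No overflow occurs during the work phase, where the device is active whenever $b\ge1$. None occurs later, where the level is at most $3B/4+4\zeta+1$. This proves the claim.

Below, we realize a randomized policy with one independent uniform variable per slot.

### B. Proof of Theorem 2

Here $V\le4B$ and $\zeta=o(w)$. The reference policy has $\mathbb EM\le w/4+o(w)$.

Fix an $m$-gauge, a $\mathcal G$-policy and a starting level. Let $M_0,M_1,M_2$ count the misses in the work phase, the hold and the finale, so that $M=M_0+M_1/2+M_2$.

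Suppose that the pause is omitted. The nominal change from the start of the work phase to the end of the cycle is then $-B-w$, while the true change is at least $-B$. In a regular cycle, (2) gives
$$M_0+M_1+M_2\ge w-\zeta.\tag{3}$$
Thus $\mathbb E[M\mid i]\ge w/4-o(w)$ for every $i$.

The $2m$ windows $J_i=[x_i-w,x_i+3w]$ are disjoint, so at least $m$ of them each lie within one cell. Fix such an $i$.

Suppose that, in a regular cycle, the level is outside $J_i$ in some slot of the hold. If it is above $J_i$, applying (2) from the start of the work phase gives $M_0+M_1\ge2w-o(w)$. If it is below $J_i$, applying (2) to the remainder of the cycle gives $M_1+M_2\ge2w-o(w)$. In both cases $M\ge w-o(w)$.

Now couple a cycle without the pause to a cycle with the pause, using the same charges and uniform variables in their common slots. Mark the quantities of the second cycle with primes, and suppose that both cycles are regular. If either level is outside $J_i$ at some time in the hold, then $M+M'\ge w-o(w)$. Otherwise both devices read the same cell throughout the hold, so $M_1'=M_1$. Then (3) gives
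$$M+M'\ge M_0+M_1+M_2\ge w-\zeta.$$
Hence $\mathbb E[M\mid i]\ge w/2-o(w)$.

Averaging over $i$ gives $\mathbb EM\ge3w/8-o(w)$. By (1), the loss is at least $(1-o(1))/(640m)$. ∎

### C. Proof of Theorem 3

Here
$$V\le2B+3LSv_{L+1}\le2B+4L^{4L+4}\Delta\le6m\Delta.$$
Since $v_{L+1}\zeta\le\Delta/L^2$, the reference policy has
$$\mathbb EM\le\sum_{k=1}^L\eta_kv_kS+o(\Delta)=S/L+o(\Delta)\le2\Delta.$$
We show that every $\mathcal G$-policy has $\mathbb EM>L\Delta/16$ from every starting level. Then (1) gives a loss of at least $(L/16-2)/(6m)\ge L/(100m)$.

Suppose instead that $\mathbb EM\le L\Delta/16$. Let $Y_0$ be the level after the work phase and $Y_k$ the level after stage $k$. Define
$$\ell_k=(\lceil L/4\rceil+kL)\Delta,\qquad H_k=\{Y_k\le\ell_k+\Delta/4\}.$$

All positive values are at least $1$. So, with probability at least $3/4$, the cycle has at most $L\Delta/4$ misses. If it is also regular, (2) gives $Y_k\le kS+L\Delta/4+\zeta$ for all $k$. Consequently,
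$$\mathbb P(H_0)\ge\tfrac23,\qquad \mathbb P(Y_{k-1}\le\ell_k)\ge\tfrac23\quad(1\le k\le L).\tag{4}$$

We prove by induction that $\mathbb P(H_k)\ge\eta_k/4$. The case $k=0$ follows from (4).

For $k\ge1$, the interval $I=(\ell_k,\ell_k+\Delta]$ is a cell. Apply the policy's rule for $I$ to the charges and uniform variables of hold $k$, regardless of the true level. Let $E_k$ be the event that this rule would make at most $\Delta/8$ misses. The event $E_k$, the omission of pause $k$, and $Y_{k-1}$ are mutually independent.

*Case 1: $\mathbb P(E_k)\ge1/2$.* Suppose that $Y_{k-1}\le\ell_k$, the pause is omitted, $E_k$ holds and the cycle is regular. Assume that the level exceeds $\ell_k+\Delta/4$ by the end of the hold. Consider the first time it does so, and the run since the level was last at most $\ell_k$. All decisions in this run except the first are taken in $I$, so the run has at most $\Delta/8+1$ misses. This contradicts (2). Thus $H_k$ holds. By (4) and $\eta_k\ge1/m$,
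$$\mathbb P(H_k)\ge\eta_k/3-B^{-3}\ge\eta_k/4.$$

*Case 2: $\mathbb P(E_k)<1/2$.* Suppose that $H_{k-1}$ holds, $E_k$ fails, the cycle is regular and hold $k$ has at most $\Delta/8$ misses. By (2), the level during the hold is at most
$$\ell_{k-1}+\Delta/4+S+\Delta/8+o(\Delta)\le\ell_k+\Delta.$$
The level cannot stay in $I$ throughout the hold, because $E_k$ fails. It is therefore at most $\ell_k$ in some slot, and (2) implies $H_k$.

By Markov's inequality, hold $k$ has more than $\Delta/8$ misses with probability at most $L/(2v_k)=\eta_{k-1}/(2L)$. Therefore
$$\mathbb P(H_k)\ge\frac{\eta_{k-1}}8-\frac{\eta_{k-1}}{2L}-B^{-3}\ge\frac{\eta_k}4.$$
This completes the induction.

In a regular cycle in which $H_L$ holds, (2) shows that the finale has at least
$$LS-\ell_L-\Delta/4-\zeta\ge L\Delta/8$$
misses. Hence $\mathbb EM\ge(\eta_L/5)\,v_{L+1}L\Delta/8=L^3\Delta/40$, a contradiction. ∎

### D. Proof of Lemma 5

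The chain $z$ is irreducible. Let $P$ be its transition matrix and $\nu>0$ its stationary law. Let $(X_z,A_z)$ have the conditional law of $(b,\delta)$ given $z$ under the invariant law. Invariance says that the law of $X_{z'}$ is the mixture, with weights $\nu(z)P(z,z')/\nu(z')$, of the laws of
$$\min\{X_z-\chi_zA_z+e,\;B\},\qquad z=(u,e).\tag{5}$$
Here $\chi_z$ is an independent Bernoulli variable with mean $g(u)$.

Consider the families of laws $(Y_z)$ with $Y_z\succeq X_z$ for all $z$. They form a nonempty compact convex set. Given such a family, let $A_z'$ be the action of a threshold rule on a cell, with mean $\rho\mathbb EA_z$. Define a new family by the same mixture, with $(Y_z,A'_z)$ in place of $(X_z,A_z)$ in (5). By (A2), (A3) and convexity, the new family lies in the same set.

This map is continuous. Indeed, for $b$ in a cell $I$,
$$\mathbb P(Y_z=b,A_z'=1)=\mathbb P(Y_z=b)\min\Big\{1,\frac{(\rho\mathbb EA_z-\mathbb P(Y_z>\max I))^+}{\mathbb P(Y_z\in I)}\Big\},$$
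and this expression tends to $0$ as $\mathbb P(Y_z\in I)\to0$. Brouwer's theorem gives a fixed point. It defines a $\mathcal G$-threshold policy, together with a stationary distribution that has the required activation frequencies.

It remains to treat other initial states. Run this policy from two battery levels with the same $z^n$, $\chi^n$ and uniform variables. The activation probability is nondecreasing in $b$, so the two levels stay ordered and their gap never grows. Whenever the actions differ, the gap shrinks with probability at least $\min_ug(u)>0$. The expected number of such slots is therefore finite, and the long-run frequencies do not depend on the initial level. As functions of the initial $z$, they are harmonic for $P$, and hence constant.

Accuracy and data usage are linear in these frequencies. Applying the result to the invariant law of Section III-B bounds the loss by $1-\rho$. ∎

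### E. A Sensing Inequality Common to Theorems 6 and 7

Let $Y$ be a bounded integer variable, and let $A'$ be the action of a threshold rule with interval $I$ and probability $\theta$. Let $f$ vanish on the integers $t\le0$ and satisfy $f(t+1)-f(t)\ge1$ for $t\ge0$.

Fix an integer $y$. Put $\vartheta=0$ if $y<\min I$, put $\vartheta=1$ if $y\ge\max I$, and put $\vartheta=\theta$ otherwise. With $t=y-Y$, we have
$$\mathbb E\big[f(t+A')+\vartheta(1-A')\mid Y\big]\le(1-\vartheta)f(t)+\vartheta f(t+1)+\vartheta(1-\vartheta)\,\omega,\tag{6}$$
where
$$\omega=\begin{cases}0,&Y\text{ above }I,\\ 1,&Y\in I,\\ 1-f(t+1)+f(t),&Y\text{ below }I.\end{cases}$$

To check (6), consider the three positions of $y$.

- If $y<\min I$, then $A'=1$ implies $t\le-1$, so both sides equal $f(t)$.
- If $y\ge\max I$, then $A'=0$ implies $t\ge0$, so the left side is at most $f(t+1)$.
- Otherwise $y,y+1\in I$. There is equality for $Y\in I$, and both sides vanish above $I$. Below $I$, the left side is $f(t)+\vartheta=(1-\vartheta)f(t)+\vartheta f(t+1)+\vartheta\omega$, and $\omega\le0$.

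Let $\mathcal L$ be a linear difference operator in $y$ that annihilates constants, and put
$$\mathsf TF(y)=(1-\vartheta)F(y)+\vartheta F(y+1)+\vartheta(1-\vartheta)\mathcal LF(y).$$
The operator $\mathcal L$ matters only when $0<\vartheta<1$, in which case $y,y+1\in I$. Suppose that $\mathcal Lf(t)\ge\omega$ in that case. Suppose also that a random function $\Phi$ and random variables $\Phi^{\rm new}$ and $\xi$ satisfy $\mathbb E\xi=\mathbb EA'$ and
$$\Phi^{\rm new}+\vartheta(1-\xi)\ge\mathsf T\Phi(y).\tag{7}$$
Taking expectations in (6) and (7) and subtracting gives
$$\mathbb E\big[f(y-Y+A')-\Phi^{\rm new}\big]\le\mathsf T\,\mathbb E\big[f(y-Y)-\Phi(y)\big].\tag{8}$$
In both applications, $\mathsf T$ has nonnegative weights. The right side of (8) is then an average over integer shifts of $y$.

### F. Proof of Theorem 6

Let $\varepsilon=40000/m$. We show that the loss is at most $8\varepsilon$, so we may assume $\varepsilon\le1/8$. Put $\sigma=1-4\varepsilon\ge\frac12$ and $\rho=1-5\varepsilon$. To a level $X$ we associate
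$$x=2\varepsilon B+\sigma X\in[2\varepsilon B,\,B-2\varepsilon B].$$

*1) The comparison function.* Let $h(p)=\sqrt p-p$, so that $0\le h(p)\le\min\{\frac14,\frac{1-p}2\}$ on $[0,1]$. For $-\varepsilon B<y<B+\varepsilon B$, put $\alpha=\varepsilon B+y$, $\beta=\varepsilon B+B-y$, and
$$\varphi(y,x)=\max_{0\le p\le1}\big\{p(y-x)+\varepsilon\alpha h(p)+\varepsilon\beta h(1-p)\big\}.$$
This function is convex and is at least $(y-x)^+$. The maximizer $p$ is unique, interior and smooth in $(y,x)$. We have $\partial_x\varphi=-p$ and $\partial_y\varphi=s(p)$, where
$$s(p)=p+\varepsilon h(p)-\varepsilon h(1-p)=(1-2\varepsilon)p+\varepsilon\big(\sqrt p+1-\sqrt{1-p}\big).$$
The function $s$ is increasing, satisfies $s(1-p)=1-s(p)$, and obeys
$$(1-\varepsilon)p\le s(p)\le p+\varepsilon(1-p).\tag{9}$$

Put $\mu(y)=\min\{\alpha,\beta\}/B$. We claim that, whenever $\mu\ge\varepsilon/2$,
$$\partial_y^2\varphi\le\frac{12\min\{s,1-s\}}{\varepsilon B\mu^{2/3}}.\tag{10}$$
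Differentiating the first-order condition gives $\partial^2_y\varphi=s'(p)^2/\kappa$, where
$$\kappa=\tfrac\varepsilon4\big(\alpha p^{-3/2}+\beta(1-p)^{-3/2}\big).$$
By symmetry, assume $p\le\frac12$, so that $s\le\frac12$. Then $s'\le1-2\varepsilon+\varepsilon p^{-1/2}\le s/p$, and hence
$$\partial_y^2\varphi\le s\cdot\frac{4(1+\varepsilon p^{-1/2})}{\varepsilon(\alpha p^{-1/2}+\beta p)}.$$
Moreover,
$$\alpha p^{-1/2}+\beta p\ge\tfrac12(\alpha p^{-1/2}+Bp)\ge\tfrac12\alpha^{2/3}B^{1/3}\ge\tfrac12B\mu^{2/3}.$$
The fraction is thus at most $8/(\varepsilon B\mu^{2/3})+4/\alpha$. Since $\mu\ge\varepsilon^3$, we have $\alpha\ge B\mu\ge\varepsilon B\mu^{2/3}$, which proves (10).

*2) The cells.* Let $y$ lie in a cell with $\Delta\ge2$ levels. Write $y=BG(t)$ and $\tau=\min\{t,1-t\}$. Then $\mu(y)=\varepsilon+4\tau^3$, so both $\tau$ and $1/m$ are at most $\mu(y)^{1/3}$. The real interval defining the cell has length at least $\Delta/2$ and at most $12(B/m)(\tau+1/m)^2$. Hence
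$$\Delta\le96B\mu(y)^{2/3}/m\le\varepsilon B/4.$$
On $[y-2\Delta,y+2\Delta]$ we therefore have $\mu\ge\mu(y)/2\ge\varepsilon/2$, and (10) gives
$$\partial_y^2\varphi\le\frac{\min\{s,1-s\}}{16\Delta}.$$
Since $\partial_y^2\varphi=\partial_ys$, each of $s$ and $1-s$ varies by a factor of at most $e^{1/4}<2$ on this interval.

Define
$$\mathcal LF(y)=\frac{F(y+2\Delta)+F(y-2\Delta)-2F(y)}\Delta.$$
Let $p_0,p_1$ be the maximizers at $(y,x)$ and $(y+1,x)$, and let $s_j=s(p_j)$. Then
$$\mathcal L\varphi(y,x)\le4\Delta\max\partial_y^2\varphi\le\tfrac12\min\{s_0,1-s_1\}.\tag{11}$$

*3) The admissible set.* Define $Y\succeq X$ by
$$\mathbb EY\ge\mathbb Ex,\qquad \mathbb E(y-Y)^+\le\mathbb E\varphi(y,x)\quad\text{for all integers }y\in(-\varepsilon B,B+\varepsilon B).$$
The set is closed and convex, and $\lceil x\rceil\succeq X$. For $y\le0$ and $y\ge B$, the second condition follows from the first. So only $0<y<B$ needs to be checked below.

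Let $k=\lfloor\varepsilon B\rfloor\ge\varepsilon B/2$. The bounds on $h$ and the range of $x$ give $\varphi(k,x)\le\varepsilon k$ and $\varphi(B-k,x)\le B-k-x+\varepsilon k$. The conditions at $y=k$ and $y=B-k$ then imply
$$\mathbb P(Y=0)\le\varepsilon,\qquad \mathbb P(Y=B)\le\varepsilon+(\mathbb EY-\mathbb Ex)/k.\tag{12}$$
The first bound proves (A1).

*4) Charging.* Charging raises $x$ by at most $\sigma$. By (12),
$$\mathbb EY^\uparrow=\mathbb EY+1-\mathbb P(Y=B)\ge\mathbb Ex+1-\varepsilon,$$
so the mean condition is preserved. For $0<y<B$, we have $(y-Y^\uparrow)^+=(y-1-Y)^+$. Also $\varphi(y-1,x)\le\varphi(y,x+\sigma)$, because $s(p)\ge\sigma p$ for all $p$. As $\varphi$ decreases in $x$, (A3) follows.

*5) Sensing.* The mean condition is preserved because $\rho\le\sigma$. Apply Appendix E with
$$f(t)=t^+,\qquad \Phi(y)=\varphi(y,x),\qquad \Phi^{\rm new}=\varphi(y,x-\sigma A),\qquad \xi=\rho A.$$
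When $0<\vartheta<1$, the cell has $\Delta\ge2$ levels, so $\mathsf T$ has nonnegative weights. Also $\mathcal Lf(t)=(2\Delta-|t|)^+/\Delta\ge\omega$.

It remains to check (7). For $A=0$, it follows from $\varphi(y+1,x)-\varphi(y,x)\le s_1\le1$ and (11). For $A=1$, evaluate the maximand of $\varphi(y,x-\sigma)$ at $p_0$ and at $p_1$, and use (9):
$$\varphi(y,x-\sigma)\ge\varphi(y,x)+\sigma p_0,\qquad \varphi(y,x-\sigma)+1-\rho\ge\varphi(y+1,x)+\varepsilon.$$
Combine these inequalities with weights $1-\vartheta$ and $\vartheta$. By (9), the surplus is
$$(1-\vartheta)\sigma p_0+\vartheta\varepsilon\ge\vartheta(1-\vartheta)s_0/2,$$
so (11) gives (7). Now (8) proves (A2), and Lemma 5 bounds the loss by $5\varepsilon$. ∎

### G. Proof of Theorem 7

Put $a=2\Delta$, $W=La$ and $\varepsilon=(2L+1)a/B$. Then $1/m\le\varepsilon\le(8L+4)/m$. We show that the loss is at most $2\varepsilon$, so we may assume $\rho=1-2\varepsilon>0$. To a level $X$ we associate
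$$x=\varepsilon B+\rho X\in[\varepsilon B,\,B-\varepsilon B].$$

*1) The admissible set.* Define
$$f(t)=t^++W\,\mathbf 1\{t>\Delta\},\qquad \varphi(t)=\int_{-\infty}^t\min\{1,L^{(r+W)/a}\}\,dr.$$
The function $\varphi$ is convex, increasing and $1$-Lipschitz. It satisfies $\varphi(t)\ge(t+W)^+\ge f(t)$. Put
$$\Gamma(Y,x)=\sup_{y\in\mathbb Z}\mathbb E\big[f(y-Y)-\varphi(y-x)\big].$$
Define $Y\succeq X$ by
$$\mathbb EY\ge\mathbb Ex,\qquad\Gamma(Y,x)\le0,\qquad\Gamma(-Y,-x)\le\mathbb EY-\mathbb Ex.\tag{13}$$
The set is closed and convex. The stated properties of $\varphi$ give $\lceil x\rceil\succeq X$.

We have $f(a)\ge W$ and
$$\varphi(a-\varepsilon B)=\frac a{\ln L}\,L^{-L}\le\frac Wm\le\varepsilon W.$$
Take $y=a$ in the second condition of (13) and $y=a-B$ in the third. This gives
$$\mathbb P(Y=0)\le\varepsilon,\qquad\mathbb P(Y=B)\le\varepsilon+(\mathbb EY-\mathbb Ex)/W.\tag{14}$$
The first bound proves (A1).

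*2) Sensing.* Let $Y$ be any bounded integer variable, and let $A'$ come from a threshold rule whose interval has at most $\Delta$ levels. Let $x$ be bounded, and let $\xi\in[0,1]$ be jointly distributed with $x$, with $\mathbb E\xi=\mathbb EA'$. We claim that
$$\Gamma(Y-A',x-\xi)\le\Gamma(Y,x).\tag{15}$$
Apply Appendix E with $\Phi(y)=\varphi(y-x)$, $\Phi^{\rm new}=\varphi(y-x+\xi)$ and
$$\mathcal LF(y)=\frac{F(y+a)-F(y)-a\,[F(y+1)-F(y)]}W.$$
Since $a\le W$, the weights of $\mathsf T$ are nonnegative.

We first check that $\mathcal Lf(t)\ge\omega$ when $y,y+1\in I$.

- If $Y\in I$, then $|t|\le\Delta-1$, so $t+1\le\Delta<t+a$. The jump of $f$ contributes $1$ to $\mathcal Lf(t)$, and the convex part $t^+$ contributes at least $0$.
- If $Y$ is above $I$, then $f(t)=f(t+1)=0$, so $\mathcal Lf(t)\ge0$.
- If $Y$ is below $I$, then $f(t+a)-f(t)\ge a$, so $\mathcal Lf(t)\ge a\omega/W\ge\omega$.

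Next we check (7), now writing $t=y-x$. We have
$$\begin{aligned}\varphi(t+\xi)+\vartheta(1-\xi)-(1-\vartheta)\varphi(t)-\vartheta\varphi(t+1)&=(1-\vartheta)\int_t^{t+\xi}\varphi'+\vartheta\int_{t+\xi}^{t+1}(1-\varphi')\\&\ge\vartheta(1-\vartheta)\int_t^{t+1}\min\{\varphi',1-\varphi'\}.\end{aligned}$$
On the other hand, $\varphi'(r+j)\le\min\{1,L\varphi'(r)\}$ for $0\le j\le a$. Since $W=La$,
$$\mathcal L\varphi(t)=\frac1W\int_t^{t+1}\sum_{j=0}^{a-1}\big[\varphi'(r+j)-\varphi'(r)\big]dr\le\int_t^{t+1}\min\{\varphi',1-\varphi'\}.$$
This proves (7), and (8) gives (15).

For (A2), the difference $\mathbb EY-\mathbb Ex$ is unchanged. Inequality (15) with $\xi=\rho A$ preserves the second condition of (13). For the third, observe that $1-A'$ is the action of a threshold rule applied to $-Y$. Apply (15) to $(-Y,-x)$ with this action and $\xi=1-\rho A$. Since $\Gamma$ is invariant under a common integer shift of its arguments, we obtain
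$$\Gamma\big(-(Y-A'),-(x-\rho A)\big)\le\Gamma(-Y,-x).$$

*3) Charging.* Charging raises $x$ by at most $\rho$. By (14), $\mathbb EY^\uparrow\ge\mathbb Ex+1-\varepsilon$, so the mean condition is preserved.

The third condition of (13) is equivalent to $\mathbb E\tilde f(y-Y)\le\mathbb E\tilde\varphi(y-x)$ for all integers $y$, where
$$\tilde f(t)=t+f(-t)=t^++W\,\mathbf 1\{t<-\Delta\},\qquad\tilde\varphi(t)=t+\varphi(-t).$$
Both $f$ and $\tilde f$ are nonincreasing on $t\le0$, and both $\varphi$ and $\tilde\varphi$ are nondecreasing.

For $y\le B$, we therefore have $f(y-Y^\uparrow)\le f(y-1-Y)$, and likewise for $\tilde f$. Since $x$ rises by at most $1$, the two inequalities at $y$ after charging follow from those at $y-1$ before charging.

For $y>B$, we have $f(y-Y^\uparrow)\le y-Y^\uparrow+W$ and $\tilde f(y-Y^\uparrow)=y-Y^\uparrow$. The two inequalities then follow from the new mean condition, because $\varphi(t)\ge t+W$ and $\tilde\varphi(t)\ge t$.

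This proves (A3). By Lemma 5, the loss is at most $2\varepsilon\le(16L+8)/m$. ∎
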